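\documentclass[aps,onecolumn,notitlepage]{revtex4-2}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{{\rm wt}}
\newcommand{\Sym}{{\rm Sym}}

\begin{document}

\title{Recycling Quantum Samples: Query Speedups for Measurement Trees and Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the sample simulation problem we are given an algorithm that consumes copies of an unknown state, and we want to reproduce its output using few controlled queries to a unitary that prepares the state and to its inverse. We count only queries and allow a constant error. We show that the full record of any $N$ adaptive single-copy measurements with $D$ outcomes each can be sampled with $O(N^{2/3}D^{1/3})$ queries. There is no restriction on the dimension or on the classical memory, and the bound is tight when $D$ lies between a constant multiple of $\log N$ and $N$. We also treat algorithms that return to their samples. A protocol in which any number of entangled parties, holding $L$ copies each, exchange $C$ qubits in a fixed order and output a bit can be simulated with $O(L+CL^{2/3})$ queries, whatever the number of rounds. An $r$-pass algorithm with $S$ qubits of memory on $N$ copies can be simulated with $O(rN^{2/3}S^{1/3})$ queries. The proofs rest on a recycling lemma, which implements such algorithms exactly while disturbing few copies on average.
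\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be an unknown unitary on a finite-dimensional space $\cH$, and let $\ket\psi=U\ket0$. A \emph{sample} is a copy of $\ket\psi$, and a \emph{query} is a controlled application of $U$ or $U^\dagger$. In the sample simulation problem we are given an algorithm that uses $N$ samples, and we want to reproduce its output for every $U$ with far fewer than $N$ queries. Mixed states and probability distributions are included, since an algorithm may ignore part of each sample. In particular, one standard query to a string $x$ prepares the uniform superposition of the vectors $\ket c\ket{x_c}$, so algorithms that read uniformly random entries of $x$ are a special case. Operations that do not depend on $U$ are free.

When the algorithm estimates a mean, amplitude estimation and its descendants give a speedup~\cite{BHMT02,Mon15,KO23,CHJ22}. These methods replace a long run of identical measurements by a single quantum subroutine. They do not directly apply if the measurement changes after every outcome, or if old samples are examined again.

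For adaptive algorithms there is a different general tool. A decision tree of depth $T$, together with a \emph{guessing algorithm} that predicts all but $G$ of the answers, yields a quantum algorithm with $O(\sqrt{GT})$ queries~\cite{LL16,BT20}. Taghavi~\cite{Tag21} refined the edge weights behind this bound and obtained a short proof of Kothari's optimal bound for oracle identification~\cite{Kot14}, and the best weights for each tree were later found in~\cite{CMP22}. The bound $\sqrt{GT}$ is useful only when the answers are predictable, and outcomes of measurements on fresh samples usually are not. We show that there is nevertheless something to predict. After a change of implementation that does not affect the output, the guess ``this sample is still in the state $\ket\psi$'' is almost always right.

A \emph{measurement tree} is a finite rooted tree in which every internal node is labeled by a POVM $\{E_b\}$ on $\cH$ and has one child for each outcome $b$. At each node we measure a fresh sample and move to the corresponding child. This is the usual model of adaptive single-copy experiments with unlimited classical memory~\cite{CCHL21}. We say that the tree has \emph{effective degree} at most $D$ if $\sum_b\|E_b\|\le D$ at every node. This holds if every measurement has at most $D$ outcomes, as in inference with few bits per sample~\cite{SVW16}. It also holds if every measurement acts on a $D$-dimensional subsystem, or is a classical $(\ln D)$-locally private randomizer.

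\begin{theorem}\label{thm:tree}
For every measurement tree of depth $N$ and effective degree at most $D$, and every $0<\eps<1$, there is a quantum algorithm that samples the leaf of the tree within total variation distance $\eps$, for every $U$, using $O\big(\eps^{-4/3}N^{2/3}D^{1/3}\big)$ queries.
\end{theorem}

Thus the answers to $N$ adaptively chosen yes/no measurements can always be generated with $O(N^{2/3})$ queries, although the output has $N$ bits and the tree may contain exponentially many noncommuting measurements.

Our second result concerns algorithms that keep their samples. In a \emph{protocol}, each of any number of parties holds $L$ samples and a private register of arbitrary finite size. The private registers start in a known, possibly entangled, state. A message register $\cM$ of $S\geq1$ qubits starts in $\ket0$ and visits the parties in an order fixed in advance. During a visit, the party applies an arbitrary channel to $\cM$, its samples and its private register. The output is the final state of $\cM$.

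\begin{theorem}\label{thm:protocol}
Suppose that a protocol has $V$ visits in total and that no party is visited more than $r$ times. Then for every $0<\eps<1$ its output can be prepared within trace distance $\eps$, for every $U$, with query complexity
\begin{equation}
O\Big(L+\eps^{-2}\,V\min\big\{\sqrt{rLS},\;L^{2/3}S^{1/3}\big\}\Big).
\end{equation}
\end{theorem}

A communication protocol that sends $C$ qubits according to a fixed schedule and outputs a bit is the case $S=1$, $V\le 2C+1$. For constant error it therefore costs $O(L+CL^{2/3})$ queries, with no assumption on the number of rounds.

An \emph{$r$-pass algorithm} has $S$ qubits of memory and scans a stream of $N$ samples $r$ times in the same order. At each step it applies a channel, which may depend on the step, to its memory and the current sample. It may thus modify the stream and entangle its entries.

\begin{corollary}\label{cor:stream}
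The final memory state of an $r$-pass algorithm with $S$ qubits of memory on $N$ samples can be prepared within trace distance $\eps$ using $O\big(\eps^{-4/3}\,rN^{2/3}S^{1/3}\big)$ queries. Consequently, if the algorithm solves, with success probability $3/4$, a problem whose bounded-error quantum query complexity is $Q$, then $r^3N^2S=\Omega(Q^3)$.
\end{corollary}

The second statement turns quantum query lower bounds into memory--sample tradeoffs that hold for several passes, quantum memory and quantum data. The exponents of $N$, $D$ and $S$ cannot be improved, even for classical algorithms with one output bit.

\begin{theorem}\label{thm:lower}
There is a constant $c_0$ such that the following holds for all $N\geq2$, $r\ge1$ and $c_0\log N\le S\le N$. Some partial Boolean function of a string $x$ over a finite alphabet has quantum query complexity
\begin{equation}
\Omega\Big(\min\big\{N,\;(rN)^{2/3}S^{1/3}\big\}\Big),
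\end{equation}
but is computed with probability $0.99$ by a classical $r$-pass algorithm with $S$ bits of memory on $N$ independent random entries of $x$. For $r=1$ this algorithm is also a measurement tree with at most $S$ outcomes per node. For trees with two outcomes per node, the same statement without the memory bound holds with the lower bound $\Omega(N^{2/3}/\log^{1/3}N)$.
\end{theorem}

Hence, for small constant $\eps$, Theorem~\ref{thm:tree} is tight for $c_0\log N\le D\le N$, and Corollary~\ref{cor:stream} is tight for constant $r$ and $c_0\log N\le S\le N$. For growing $r$ a factor $r^{1/3}$ remains between the bounds.

We know of no earlier general speedup for measurement trees with unrestricted memory, or for algorithms that revisit their samples. The idea of reusing a state after measuring it is much older. Rewinding and state restoration~\cite{MW05,FGH10} repair a verifiable state at a cost that is in general exponential in the number of bits extracted. Aaronson and Rothblum~\cite{AR19} relate gentle measurement of product states to differential privacy, and Blanc~\cite{Bla23} shows that subsampling makes classical statistics stable in the leave-one-out sense of Feldman and Steinke~\cite{FS18}. Our recycling lemma is an operator inequality in the spirit of this last result. Simulation in the opposite direction, of queries by samples, is studied in~\cite{LMR14,ZZN26}.

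\section{From guesses to a quantum query algorithm}\label{sec:guess}

We first need the bound $\sqrt{GT}$ for quantum circuits in place of decision trees. Let $R=2\ket\psi\bra\psi-I$, which costs two queries. Consider a circuit made of unitaries independent of $U$, controlled-$R$ gates, which we call \emph{tests}, and controlled-$U^{\pm1}$ gates. Its initial state may depend on $U$. We guess that each test finds $\ket\psi$ and that each $U^{\pm1}$ gate is switched off. Accordingly, the \emph{red weight} of a test is the squared norm of the part of the current state in which its control is on and its target is orthogonal to $\ket\psi$. The red weight of a $U^{\pm1}$ gate is the squared norm of the part in which its control is on.

\begin{theorem}\label{thm:guess}
Suppose that such a circuit has at most $T$ tests, and that for every $U$ the red weights of its gates sum to at most $G$, where $1\le G\le T$. Then, given the initial state, the final state can be prepared within trace distance $\eps$ using $O(\sqrt{GT}/\eps^2)$ queries.
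\end{theorem}

If the tests were bits of a classical string, one would locate the wrong guesses by repeated Grover search. As in~\cite{Tag21}, we avoid error reduction by assigning reciprocal weights to right and wrong guesses. We then apply the catalyst construction of Belovs and Yolcu~\cite{BY23} (see also~\cite{BJY24}). The theorem is a direct combination of these two ideas, and we include the proof for completeness.

\begin{proof}
Let $\cW$ be the space of the circuit, and let $\xi$ and $\xi'$ be its initial and final states. For the $t$-th oracle gate, let $\Pi_t$ project on its control being on, let $O_t\in\{R,U,U^\dagger\}$ be the operator applied to its target, and let $v_t$ be $\Pi_t$ applied to the state just before the gate. Introduce one copy $\cW_t$ of $\cW$ for every $t$, and put $\alpha=(G/T)^{1/4}\le1$.

We choose $y_t\in\Pi_t\cW_t$ and a $2\times2$ unitary $B_t$, the latter independent of $U$, such that
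\begin{equation}\label{eq:gadget}
B_t\,(v_t,\;O_ty_t)=(O_tv_t,\;y_t).
\end{equation}
For a $U^{\pm1}$ gate, take $y_t=v_t$ and let $B_t$ be the swap. For a test, split $v_t=v_t^++v_t^-$ along the eigenspaces of $R$ and take $y_t=\alpha v_t^++\alpha^{-1}v_t^-$. Let $B_t$ fix the vector $(1,\alpha)$ and negate the orthogonal vector $(1,-\alpha^{-1})$. Then~\eqref{eq:gadget} holds in both cases, and $y=\bigoplus_ty_t$ satisfies
\begin{equation}
\|y\|^2\le\alpha^2T+\alpha^{-2}G=2\sqrt{GT}.
\end{equation}

On $\cW\oplus\bigoplus_t\cW_t$, let $\cO$ act as the identity on $\cW$ and as $O_t$ on $\cW_t$. It costs $O(1)$ queries, because the target register can be swapped to a fixed position controlled on $t$. Let $\cG$ run the circuit on $\cW$, with the $t$-th oracle gate replaced by $B_t$ acting between $\Pi_t\cW$ and $\Pi_t\cW_t$. The unitary $\cG$ uses no queries, and~\eqref{eq:gadget} gives $\cG\cO(\xi\oplus y)=\xi'\oplus y$.

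Now take the direct sum of $K$ copies of $\cW$ and a single copy of $\bigoplus_t\cW_t$. Apply $\cG\cO$ once for each of the $K$ copies. This maps
\begin{equation}
K^{-1/2}(\xi\oplus\dots\oplus\xi\oplus y)\;\longmapsto\;K^{-1/2}(\xi'\oplus\dots\oplus\xi'\oplus y).
\end{equation}
Without the term $y$, the two sides are $\xi$ and $\xi'$ tensored with a uniform superposition. Starting without $y$ therefore produces $\xi'$ with error at most $2\|y\|/\sqrt K$, and $K=\lceil8\sqrt{GT}/\eps^2\rceil$ suffices.
\end{proof}

We apply this theorem to circuits that maintain a \emph{pool} of samples. Let $\Lambda_j=I-\ket\psi\bra\psi$ act on the $j$-th register of the pool. The \emph{damage} of a vector $\phi$ is $\sum_j\|\Lambda_j\phi\|^2$. For a unit vector, this is the expected number of registers that would be found orthogonal to $\ket\psi$.

A \emph{locker} contains a flag qubit and a copy of $\cH$ for each register of the pool, all initially $\ket0$. To \emph{store} the pool in an empty locker, we do the following for each register. Using a test between two Hadamard gates, flip the flag if the register is orthogonal to $\ket\psi$. Then, controlled on the flag, swap the register with its place in the locker and apply $U$ to the emptied register. The effect is
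\begin{equation}\label{eq:store}
\ket\psi\ket0\ket0\mapsto\ket\psi\ket0\ket0,\qquad
\ket\varphi\ket0\ket0\mapsto\ket\psi\ket1\ket\varphi\quad\text{for }\varphi\perp\psi.
\end{equation}
After storing, the pool is exactly a tensor power of $\ket\psi$, and its former contents are held coherently in the locker. Running the circuit backwards \emph{retrieves} them. Each direction uses one test per register and has red weight at most twice the damage of the state being stored or retrieved.

\section{The recycling lemma}\label{sec:recycle}

An algorithm that measures $L$ samples in the obvious way may damage a constant fraction of them. We instead let it act on a random subset of a larger pool, and leave no record of which subset was used.

Let $J\succeq0$ act on $\cH^{\otimes L}\otimes\cA$, where $\cA$ is an auxiliary space. For $m\ge L$, let $J_m$ be the operator on $\cH^{\otimes m}\otimes\cA$ obtained by averaging $J$ over all ordered choices of $L$ distinct registers out of $m$. As operators on $\cA$,
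\begin{equation}\label{eq:same}
\bra{\psi^{\otimes m}}J_m\ket{\psi^{\otimes m}}=\bra{\psi^{\otimes L}}J\ket{\psi^{\otimes L}}.
\end{equation}
We need a square root of $J_m$ that can be controlled although the terms of the average do not commute. For $X\succeq0$, let $\Gamma(X)$ map a vector $\phi$ to the vector-valued function
\begin{equation}
t\longmapsto X(X+t)^{-1}\phi,\qquad t\in(0,\infty).
\end{equation}
We regard $t$ as a new register with state space $L^2(0,\infty)$. Since $\int_0^\infty x^2(x+t)^{-2}dt=x$, we have
\begin{equation}\label{eq:root}
\Gamma(X)^\dagger\,\Gamma(X)=X.
\end{equation}
Only finitely many eigenvalues $x$ occur in each of our algorithms. The new register can thus be restricted to the finite-dimensional span of the corresponding functions $x/(x+t)$.

\begin{lemma}\label{lem:recycle}
Let $\eta$ be a vector, not necessarily normalized, in the tensor product of $\cA$ and a reference space. Put $\Psi_m=\psi^{\otimes m}\otimes\eta$, and suppose that $p=\bra{\Psi_L}J\ket{\Psi_L}>0$. Let $d_m$ be the damage of $\Gamma(J_m)\Psi_m$. Then
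\begin{equation}\label{eq:recycle}
\frac1L\sum_{m=2L+1}^{3L}d_m\;\le\;3p\,\ln\frac{\|\eta\|^2\,\|J_{2L}\Psi_{2L}\|^2}{p^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(x)=x\ln x$ and $\Phi_m=\bra{\Psi_m}f(J_m)\ket{\Psi_m}$. We first show that for $m>L$,
\begin{equation}\label{eq:step}
d_m\le m\,(\Phi_{m-1}-\Phi_m).
\end{equation}
Write $X=J_m$, and let $X_j$ be $J_{m-1}$ acting on $\cA$ and all registers of the pool except the $j$-th. Then $X=\frac1m\sum_jX_j$ and $\bra{\Psi_m}f(X_j)\ket{\Psi_m}=\Phi_{m-1}$. For $t>0$ put $Z=(X+t)^{-1}$ and $Z_j=(X_j+t)^{-1}$. We have
\begin{equation}
(Z_j-Z)(X_j+t)(Z_j-Z)=Z_j-2Z+Z(X_j+t)Z.
\end{equation}
Averaging over $j$ and using $X_j\succeq0$ gives
\begin{equation}
\frac1m\sum_jZ_j-Z\;\succeq\;\frac tm\sum_j(Z_j-Z)^2.
\end{equation}
For $x\geq0$ we have $f(x)=\int_0^\infty\big(\frac x{1+t}-1+\frac t{x+t}\big)dt$. The affine terms cancel in $\frac1m\sum_jf(X_j)-f(X)$, so
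\begin{equation}\label{eq:gap}
\Phi_{m-1}-\Phi_m\;\ge\;\frac1m\sum_j\int_0^\infty t^2\,\big\|(Z_j-Z)\Psi_m\big\|^2\,dt.
\end{equation}
On the other hand, $X(X+t)^{-1}=I-tZ$. Also $\Lambda_j(I-tZ_j)\Psi_m=0$, because $Z_j$ does not act on register $j$. Hence
\begin{equation}
\|\Lambda_j\Gamma(X)\Psi_m\|^2=\int_0^\infty t^2\,\big\|\Lambda_j(Z_j-Z)\Psi_m\big\|^2\,dt.
\end{equation}
Summing over $j$ and comparing with~\eqref{eq:gap} proves~\eqref{eq:step}.

By~\eqref{eq:step}, the left side of~\eqref{eq:recycle} is at most $3(\Phi_{2L}-\Phi_{3L})$. Let $\mu$ be the spectral measure of $J_m$ in the vector $\Psi_m$. Its mass is $\|\eta\|^2$, its first moment is $p$ by~\eqref{eq:same}, and its second moment is $\|J_m\Psi_m\|^2$. Apply Jensen's inequality to $f$ under $\mu/\|\eta\|^2$, and to $\ln$ under $x\,d\mu(x)/p$. This gives
\begin{equation}
p\ln\frac p{\|\eta\|^2}\;\le\;\Phi_m\;\le\;p\ln\frac{\|J_m\Psi_m\|^2}p.
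\end{equation}
Use the upper bound for $m=2L$ and the lower bound for $m=3L$.
\end{proof}

In both applications the pool has $3L$ registers, prepared at the start with $3L$ queries. Only the first $m$ are acted on by the simulated algorithm. The number $m$ is held in a control register, in uniform superposition over $2L+1,\dots,3L$, so the damage is the average that appears in~\eqref{eq:recycle}.

\section{Proof of the Main Results}

For a measurement tree, the right side of~\eqref{eq:recycle} turns out not to grow with the depth.

\begin{lemma}\label{lem:tree}
Consider a measurement tree of effective degree at most $D$ whose leaves all have depth $L$. For a leaf $b$, let $J^b=E_1\otimes\dots\otimes E_L$ be the product of the POVM elements on its path. Then for each $m\geq L$ the map
\begin{equation}\label{eq:instrument}
\phi\longmapsto\sum_b\ket b\otimes\Gamma(J^b_m)\phi
\end{equation}
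is an isometry, and on $\psi^{\otimes m}$ it produces the leaf with exactly the right distribution. The damage of the resulting state, averaged over $2L<m\le3L$, is at most $3(D-1)$.
\end{lemma}

\begin{proof}
We have $\sum_bJ^b=I$, so the first two claims follow from~\eqref{eq:root} and~\eqref{eq:same}. Let $p_b$ be the probability of the leaf $b$. Leaves with $p_b=0$ contribute nothing, and we omit them. By Lemma~\ref{lem:recycle} with $\cA=\mathbb C$ and $\eta=1$, followed by concavity of the logarithm, the average damage is at most
\begin{equation}\label{eq:renyi}
3\sum_bp_b\ln\frac{\|J^b_{2L}\psi^{\otimes2L}\|^2}{p_b^2}\;\le\;3\ln\sum_b\frac{\|J^b_{2L}\psi^{\otimes2L}\|^2}{p_b}.
\end{equation}

For a POVM element $E$ with $\bra\psi E\ket\psi>0$, let $u_E=E\psi/\sqrt{\bra\psi E\ket\psi}$. Then $\|u_E\|^2\le\|E\|$, and $\ket{u_E}\bra{u_E}\preceq E$ by the Cauchy--Schwarz inequality. Writing $\Sym$ for the projector on the symmetric subspace,
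\begin{equation}\label{eq:sym}
J^b_{2L}\psi^{\otimes2L}/\sqrt{p_b}=\Sym\big(\psi^{\otimes L}\otimes u_{E_1}\otimes\dots\otimes u_{E_L}\big).
\end{equation}
Let $v$ be a symmetric vector on $n$ registers. On $v\otimes u$, the projector $\Sym$ acts as the average of the identity and the $n$ transpositions that involve the last register. Therefore
\begin{equation}
\|\Sym(v\otimes u)\|^2=\frac{\|v\|^2\|u\|^2+n\,\bra v\big(\ket u\bra u\otimes I\big)\ket v}{n+1}.
\end{equation}
Take $u=u_E$ and sum over the elements $E$ of the POVM at one node. The result is at most $\frac{n+D}{n+1}\|v\|^2$. We apply this at every node, level by level, with $n=L,\dots,2L-1$. The squared norms of the vectors~\eqref{eq:sym} then sum to at most $(1+\frac{D-1}L)^L\le e^{D-1}$. Substituting into~\eqref{eq:renyi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $L=\lceil\eps^{-4/3}N^{2/3}D^{1/3}\rceil$. If $L>N$, we prepare $N$ samples and run the tree. Otherwise $L^3\ge N^2D\ge L^2D$, so $1\le D\le L$. Pad the tree with trivial measurements so that every leaf has depth $BL$, where $B=\lceil N/L\rceil\le2N/L$.

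The circuit has $B$ stages. In each stage, controlled on $m$ and on the node reached so far, it applies~\eqref{eq:instrument} for the next $L$ levels of the tree. It then stores the pool in a new locker, which is never used again. By~\eqref{eq:store}, every stage starts with the pool in the state $\psi^{\otimes3L}$, in tensor product with everything else. By Lemma~\ref{lem:tree}, the leaf has exactly the right distribution, and each stage has $3L$ tests and red weight at most $6D$.

Theorem~\ref{thm:guess} applies with $T=6LB$ and $G=6DB$. Including the preparation of the pool, the number of queries is
\begin{equation}
3L+O\big(\eps^{-2}N\sqrt{D/L}\big)=O\big(\eps^{-4/3}N^{2/3}D^{1/3}\big).\qedhere
\end{equation}
\end{proof}

For example, take $D=2$ and constant $\eps$. The pool has about $N^{2/3}$ samples and is used about $N^{1/3}$ times. Each use answers about $N^{2/3}$ questions and damages at most three samples on average. Finding and replacing those samples costs about $N^{1/3}$ queries.

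In a protocol the lockers cannot be thrown away, since a party must behave consistently when it is visited again. We therefore symmetrize the entire interaction of a party at once. For this we describe the party by a sequence of positive operators, as in the theory of quantum strategies and combs~\cite{GW07,CDP09}.

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
By enlarging the private registers, we may assume that their initial state is pure and that every visit is unitary.

\emph{Describing one party.} Fix a party with private register $\cP$. Write its $v$-th visit as $\sum_{a,b}\ket b\bra a\otimes W_v^{ba}$, where $a,b\in\{0,1\}^S$ and $W_v^{ba}$ acts on $\cH^{\otimes L}\otimes\cP$. Let $\cA_v$ be $\cP$ tensored with a register whose basis is indexed by the sequences $c=(a_1,b_1,\dots,a_v,b_v)$. Define $K^v$ on $\cH^{\otimes L}\otimes\cA_v$ by
\begin{equation}
K^v(\phi\otimes\ket c)=W_v^{b_va_v}\cdots W_1^{b_1a_1}\phi,\qquad\phi\in\cH^{\otimes L}\otimes\cP,
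\end{equation}
and let $J^v=(K^v)^\dagger K^v$, with $J^0=I$. Since $K^v$ is a row of $4^{vS}$ contractions, $\|J^v\|\le4^{vS}$. Unitarity of the $v$-th visit gives
\begin{equation}\label{eq:causal}
\sum_b\bra{a,b}J^v\ket{a',b}=\delta_{aa'}J^{v-1},
\end{equation}
where the bra and ket refer to the last two entries of $c$.

Consider a moment at which the party has been visited $v$ times. Let $\eta_c$ be the vector obtained by running the protocol up to that moment without this party's samples, and with its visits replaced by the operators $\ket{b_1}\bra{a_1},\dots,\ket{b_v}\bra{a_v}$ on $\cM$. Put $\eta=\sum_c\ket c\otimes\eta_c$. Each $\eta_c$ has norm at most one, so $\|\eta\|^2\le4^{vS}$. The state of the protocol is $K^v(\psi^{\otimes L}\otimes\eta)$.

\emph{Replacing the party.} Let $\tilde K^v=\Gamma(J^v_m)$. Averaging preserves~\eqref{eq:causal}. Together with~\eqref{eq:root}, this shows that
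\begin{equation}\label{eq:visit}
\ket a\otimes\tilde K^{v-1}\phi\;\longmapsto\;\sum_b\ket b\otimes\tilde K^v(\phi\otimes\ket{a,b}),\qquad\phi\in\cH^{\otimes m}\otimes\cA_{v-1},
\end{equation}
preserves inner products. It thus extends to a unitary on $\cM$, $m$ samples and a sufficiently large private register, and this unitary does not depend on $\psi$. The map $\tilde K^0$ only appends the fixed unit vector $1/(1+t)$.

Give the party $m$ samples and let it use~\eqref{eq:visit} as its $v$-th visit. By induction on time, the state of the protocol becomes $\tilde K^v(\psi^{\otimes m}\otimes\eta)$, with the same $\eta$ as before. By~\eqref{eq:root} and~\eqref{eq:same}, the reduced state of everything outside the party is unchanged. This conclusion uses only linearity, so it remains true if the operations outside the party are arbitrary linear maps.

Let $r_0=\min\{r,(L/S)^{1/3}\}$, so that the minimum in the theorem equals $\sqrt{r_0LS}$. Ignore the samples of parties that are never visited. Call the other parties \emph{light} if they are visited at most $r_0$ times, and \emph{heavy} otherwise. Replace the light parties one after another, all with the same $m$. The output does not change.

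\emph{Bounding the damage.} Fix a light party in the new protocol, at a moment when it has had $v$ visits. The damage of its samples depends on its vector $\eta$ only through the reduced operator of $\ket\eta\bra\eta$ on $\cA_v$. The vector $\eta$ is produced by running the protocol with the linear maps $\sum_{a,b}\ket{a,b}\otimes\ket b\bra a$ in place of this party's visits. By the previous step, replacing the other parties does not change its reduced operator on $\cA_v$. We may therefore compute the damage using the vector $\eta$ of the original protocol, which is independent of $m$.

In Lemma~\ref{lem:recycle} we now have $p=1$ and $\|J^v_{2L}\Psi_{2L}\|^2\le\|J^v\|\,p\le4^{vS}$. So the damage of this party's samples, averaged over $m$, is at most
\begin{equation}\label{eq:partydamage}
3\ln\big(16^{vS}\big)\le9r_0S.
\end{equation}

\emph{Sharing the pool.} Each heavy party receives $L$ samples of its own. Heavy parties exist only if $r_0=(L/S)^{1/3}$, and there are at most $V/r_0$ of them. Their samples cost at most $LV/r_0=V\sqrt{r_0LS}$ queries.

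The light parties share one pool, and each has its own locker. By~\eqref{eq:store}, an empty locker represents undisturbed samples. When a light party is visited, we retrieve its samples, apply~\eqref{eq:visit}, and store them again. This implements the new protocol exactly. Each such visit uses $6L$ tests, and by~\eqref{eq:partydamage} it has red weight at most $36r_0S$.

If there is a light party, then $r_0\ge1$, so $S\le L$ and $1\le r_0S\le L$. Theorem~\ref{thm:guess} applies with $T=36LV$ and $G=36r_0SV$. Adding the cost of the initial samples, we obtain $O(L+\eps^{-2}V\sqrt{r_0LS})$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Let $L=\lceil\eps^{-4/3}rN^{2/3}S^{1/3}\rceil$. If $L>N$, run the algorithm directly. Otherwise cut the stream into blocks of at most $L$ consecutive samples and treat each block as a party. Then $V\le2rN/L$, and Theorem~\ref{thm:protocol} gives $O(L+\eps^{-2}r^{3/2}N\sqrt{S/L})=O(L)$ queries. For the second statement take $\eps=1/12$.
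\end{proof}

\section{Proof of the Lower Bound}

The hard problem asks us to follow a chain of pointers through an unordered table with $n$ labels. Each pointer is secret-shared among $s$ of the labels. A classical algorithm follows one pointer with $O(n)$ samples. A quantum algorithm can follow one with about $\sqrt{ns}$ queries, or it can read the table. We choose the length of the chain so that these two costs agree.

Let $\delta=2^{-41}$. Let $w$ and $n$ be positive integers such that
\begin{equation}\label{eq:params}
s=128w\ \text{ divides }\ n,\qquad n\ge s/\delta^2,\qquad w\ge2\log_2n,
\end{equation}
and put $b=s/4$ and $k=\lfloor\delta\sqrt{n/s}\rfloor\ge1$. A \emph{label} is an element of $[n]$, and a \emph{pointer} is an element of $\F_2^b$. The first two parts of the next lemma are the familiar existence of good CSS codes~\cite{CS96}.

\begin{lemma}\label{lem:design}
There are vectors $g_1,\dots,g_s,h_1,\dots,h_b\in\F_2^{s/2}$, and for each pointer $a$ there are distinct labels $\lambda(a,1),\dots,\lambda(a,s)$, with the following properties.
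\begin{itemize}
\item[(i)] For every $q\ne0$, more than $4w$ of the bits $g_i\cdot q$ equal $1$.
\item[(ii)] No sum of a nonempty set of the $h_i$ equals a sum of at most $4w$ of the $g_i$.
\item[(iii)] For every set $\kappa$ of at most $\delta n$ labels, fewer than $n$ pointers have $w$ or more of their labels in $\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the vectors uniformly at random. There are at most $2^{0.21s}$ subsets of $[s]$ of size at most $4w=s/32$. Hence (i) or (ii) fails with probability at most $2^{s/2+0.21s-s}+2^{s/4+0.21s-s/2}<1$.

Split the labels into $s$ equal groups, and choose each $\lambda(a,i)$ independently and uniformly from the $i$-th group. For a fixed $\kappa$, a pointer has at least $w$ labels in $\kappa$ with probability at most $(\delta s)^w/w!\le(128e\delta)^w\le2^{-b}$. The probability that $n$ pointers do so is at most $1/n!<2^{-n}$. A union bound over $\kappa$ gives (iii).
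\end{proof}

An input is determined by vectors $q_{j,a}\in\F_2^{s/2}$, one for every \emph{level} $j\in[k]$ and pointer $a$, and by labels $\ell_1,\dots,\ell_{n^2}$. The chain is defined by
\begin{equation}
a_1=0,\qquad a_{j+1}=(h_1\cdot q_{j,a_j},\dots,h_b\cdot q_{j,a_j}).
\end{equation}
The entry $x_c$ is a bit string, padded to a fixed length, that consists of the label $\ell_c$ and the \emph{shares} $g_i\cdot q_{j,a}$ for all $(j,a,i)$ with $\lambda(a,i)=\ell_c$. We promise that every label occurs at least $n/2$ times. By (i), $x$ then determines all the $q_{j,a}$. The function to be computed is the first bit of $a_{k+1}$.

\begin{lemma}\label{lem:hard}
The bounded-error quantum query complexity of this function is $\Omega(n)$.
\end{lemma}

We use Zhandry's recording technique~\cite{Zha19}. It was applied to finding many items in~\cite{HM23} and to hash chains in~\cite{CFHL21}.

\begin{proof}
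Put $\theta=\sqrt{2s/n}$ and $\tau=\lfloor w/(4e\theta)\rfloor$. By~\eqref{eq:params} we have $\tau\ge1$, $k\tau=\Omega(n)$ and $2k\tau\le\delta n$. Choose all $q_{j,a}$ and $\ell_c$ independently and uniformly. The promise fails with probability at most $ne^{-n/8}<0.01$. So it suffices to show that an algorithm with $k\tau$ queries is correct with probability less than $0.52$ on this distribution.

\emph{Recording the queries.} We use the phase oracle $\ket{c,z}\mapsto(-1)^{z\cdot x_c}\ket{c,z}$ and keep the input in additional registers, in uniform superposition. Let $\zeta_{j,a}$ index the Fourier basis of the register holding $q_{j,a}$. Initially every $\zeta_{j,a}$ is zero.

Add a basis vector $\ket\bot$ to each label register, and let the oracle $O$ act trivially when the queried register holds $\bot$. Let $\ket u$ be the uniform superposition of labels, and let $F=I-(\ket\bot-\ket u)(\bra\bot-\bra u)$, which exchanges $\ket\bot$ and $\ket u$. Conjugate the computation by $F$ on every label register. All label registers now start in $\ket\bot$, and a query to position $c$ acts as $F_cOF_c$. Let $\Psi_t$ denote the state after $t$ queries.

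Suppose that the queried register holds $\ell$. Then $O$ multiplies by a sign, and it may add $g_i$ to $\zeta_{j,a}$ for triples with $\lambda(a,i)=\ell$. It does nothing else. Each $F_c$ introduces at most one label. By induction, every basis configuration in the support of $\Psi_t$ admits a set $\kappa$ of at most $2t$ labels that contains all labels in the label registers and satisfies
\begin{equation}
\zeta_{j,a}\in{\rm span}\{g_i:\lambda(a,i)\in\kappa\}\qquad\text{for all }j,a.
\end{equation}

For a basis configuration, let $\wt_{j,a}$ be the smallest size of a set $I\subseteq[s]$ such that $\zeta_{j,a}\in{\rm span}\{g_i:i\in I\}$ and $I$ contains every $i$ for which $\lambda(a,i)$ appears in a label register. We write $[\,\cdot\,]$ for the projector on an event. By (iii), for $t\le k\tau$ and every $j$,
\begin{equation}\label{eq:few}
\sum_a\big\|[\wt_{j,a}\ge w]\,\Psi_t\big\|^2\le n.
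\end{equation}
The projector $[a_j=a]$ is diagonal in the standard basis of the levels before $j$. It commutes with every step of the computation, and with $\wt_{j,a}$, which involves only level $j$ and the label registers. Thus
\begin{equation}
\Pi_j^{\,i}=\sum_a[a_j=a]\,[\wt_{j,a}\ge i]
\end{equation}
is a projector.

\emph{Progress within one level is slow.} The algorithm's own unitaries commute with $\Pi_j^{\,i}$. So does $O$, since it changes $\zeta_{j,a}$ only by a vector whose index is already required to lie in $I$.

Now fix $a$, $c$ and the contents of all input registers other than the $c$-th label register. As a function of that register, $\wt_{j,a}$ equals its value at $\bot$, except on a set $A$ of at most $s$ labels where it is larger by one. The block of $F$ from the complement of $A$ to $A$ has norm at most $\sqrt{2|A|/n}\le\theta$. Hence for every vector $\phi$,
\begin{equation}
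\|\Pi_j^{\,i}F_c\phi\|\le\|\Pi_j^{\,i}\phi\|+\theta\,\|\Pi_j^{\,i-1}\phi\|.
\end{equation}
The same holds with $F_c$ controlled on the query register. Suppose that $\|\phi\|\le1$ and $\Pi_j^{\,w}\phi=0$, and let $\phi'$ be the result of running the computation on $\phi$ for $\tau$ further queries. Iterating the last inequality over the $2\tau$ applications of $F$ gives
\begin{equation}\label{eq:slow}
\|\Pi_j^{\,2w}\phi'\|\le\|\Pi_j^{\,2w-1}\phi'\|\le\binom{2\tau}w\theta^w\le\Big(\frac{2e\tau\theta}w\Big)^w\le2^{-w}.
\end{equation}

\emph{The next pointer is hidden.} Suppose that $\Pi_j^{\,2w}\phi=0$, and let $Y$ be an operator that does not act on the levels $1,\dots,j$. We claim that for every pointer $a'$,
\begin{equation}\label{eq:hidden}
\bra\phi Y\,[a_{j+1}=a']\ket\phi=2^{-b}\bra\phi Y\ket\phi.
\end{equation}
In the vector $[a_j=a]\phi$, the value $\zeta_{j,a}$ is always a sum of fewer than $2w$ of the $g_i$, and $Y$ preserves this property. For nonzero $\chi\in\F_2^b$, the operator $(-1)^{\chi\cdot a_{j+1}}$ acts on this vector by adding $\sum_i\chi_ih_i$ to $\zeta_{j,a}$. By (ii), the result is never a sum of fewer than $2w$ of the $g_i$. Hence $\bra\phi Y(-1)^{\chi\cdot a_{j+1}}\ket\phi=0$, and Fourier inversion gives~\eqref{eq:hidden}.

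\emph{Induction over the levels.} Let $e_j=\|\Pi_j^{\,2w}\Psi_{j\tau}\|$ and $\phi_j=(I-\Pi_j^{\,2w})\Psi_{j\tau}$. By~\eqref{eq:slow}, $e_1\le2^{-w}$. For $j<k$, apply~\eqref{eq:hidden} to $\phi_j$ with $Y=[\wt_{j+1,a'}\ge w]$, and sum over $a'$. Each such $Y$ commutes with $\Pi_j^{\,2w}$, so~\eqref{eq:few} gives $\|\Pi_{j+1}^{\,w}\phi_j\|^2\le n2^{-b}$. It follows that $\|\Pi_{j+1}^{\,w}\Psi_{j\tau}\|\le e_j+\sqrt{n2^{-b}}$. Applying~\eqref{eq:slow} to $(I-\Pi_{j+1}^{\,w})\Psi_{j\tau}$, we obtain
\begin{equation}
e_{j+1}\le e_j+\sqrt{n2^{-b}}+2^{-w}.
\end{equation}
Since $k\le n$, $b=32w$ and $2^{-w}\le n^{-2}$, we have $e_k\le2/n<0.01$.

Finally, apply~\eqref{eq:hidden} to $\phi_k$, with $Y$ the projector on a value of the output bit. Exactly half of the squared norm of $\phi_k$ lies on the correct answer. The success probability is therefore at most $(2^{-1/2}+0.01)^2<0.52$.
\end{proof}

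\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The classical algorithm has $k$ phases. In phase $j$ it knows $a_j$ and reads $128n$ random entries. For each entry it asks which label $\lambda(a_j,i)$ the entry carries, if any, and what the share $g_i\cdot q_{j,a_j}$ is. This question has $2s+1$ outcomes. If at most $4w$ shares are missing at the end of the phase, then (i) determines $q_{j,a_j}$, and hence $a_{j+1}$. By the promise, more shares are missing with probability at most
\begin{equation}\label{eq:miss}
2^s\Big(1-\frac{4w}{2n}\Big)^{128n}\le2^se^{-2s}\le2^{-s}.
\end{equation}
The true chain is fixed by $x$, so a union bound applies even if different phases read the same entries. The algorithm thus fails with probability at most $k2^{-s}<0.01$. It stores one pointer and $s$ ternary symbols, which take at most $2s$ bits.

Given $N$, $r$ and $S$, let $n_0=\min\{N,(rN)^{2/3}S^{1/3}\}$, so that $n_0\ge S$. Let $s$ be the largest multiple of $128$ not exceeding $\delta^2S/2048$, and let $n$ be the largest multiple of $s$ not exceeding $n_0/1024$. If $c_0$ is large enough, then~\eqref{eq:params} holds, $s\ge\delta^2S/4096$, $2s+1\le S$ and $n\ge n_0/2048$. Moreover,
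\begin{equation}
kn\le\delta\,n^{3/2}/\sqrt s\le rN/512.
\end{equation}
One pass has room for $\lfloor N/(128n)\rfloor\ge N/(256n)$ phases, so $r$ passes suffice. Lemma~\ref{lem:hard} gives the lower bound $\Omega(n_0)$.

For two outcomes, replace each question by $2s$ yes/no questions on fresh entries, one for each pair of an index $i$ and a value of its share. Each share is now missed with probability at most $e^{-64}$, independently of the others, so the bound $2^se^{-2s}$ in~\eqref{eq:miss} still holds. The depth grows by a factor $2s\le S$. For large $N$, apply the case $r=1$ with $S=\lceil c_0\log N\rceil$ and with $\lfloor N/S\rfloor$ in place of $N$. This gives $\Omega(N^{2/3}/\log^{1/3}N)$.
\end{proof}

We end with two limitations. First, the isometries~\eqref{eq:instrument} and~\eqref{eq:visit} need not have small circuits, so our results say nothing about running time. Second, we have not determined the dependence on the number of visits. A party's locker accumulates damage $O(rS)$, and we pay to move all of it at every visit. If one could pay only for the $O(S)$ qubits exchanged during that visit, Theorem~\ref{thm:protocol} would improve to $O(L+V\sqrt{LS})$ at constant error, and Corollary~\ref{cor:stream} would match Theorem~\ref{thm:lower} for every $r$.

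\end{document}
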